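# How Much Can Colluding Advisors Hide? Sharp Thresholds for the Robustness of Trust Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A buyer consults $m$ advisors, each of whom has had $n$ interactions with a seller and is honest with probability $p$. Wang et al. showed that independent attackers can make the ratings useless exactly when $p\le 1/(n+1)$, and left collusion open. We study attackers who pool their observations but do not know the seller's integrity. As $n\to\infty$, the threshold for exactly zero leakage is $(1+o(1))\sqrt{2(m-1)/(\pi mn)}$, uniformly in $m\ge3$. Some finite panel admits zero leakage if and only if $p<1/S_n$, where $S_n$ is the binomial Shtarkov sum. We prove this for all $n\ge2$ if the attackers can read the honest ratings, and for all sufficiently large $n$ if they cannot. Above the threshold, the worst-case leakage stays bounded as $m\to\infty$. For a uniform prior we determine it up to an error that vanishes as $n\to\infty$, uniformly in $p$. An explicit trust computation, which needs $p$ but no knowledge of the attack, attains this value.

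**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**Keywords:** Trust System; Unfair Rating; Collusion; Information Leakage; Worst-Case Attack

## 1. INTRODUCTION

Buyers judge sellers by the ratings of advisors, some of whom lie. Wang, Muller, Irissappane, Zhang and Liu [15] proposed to measure robustness by the information that ratings leak about the seller's integrity under the strongest attack. For independent attackers their answer is reassuring. If each advisor has had $n$ interactions, ratings remain informative whenever the probability $p$ of honesty exceeds $1/(n+1)$.

Real attackers cooperate. This raises three questions. How much honesty is needed against a coalition? How much can the buyer learn when there is enough? How should the buyer compute trust?

We answer them in the model of [15], with $m$ advisors. The central quantity is

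$$S_n=\sum_{j=0}^n\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}\sim\sqrt{\frac{\pi n}2}.$$

Ratings are *sealed* if the attackers see only their own observations. They are *open* if the attackers can first read the honest ratings. Our results are the following.

1. In both settings, the threshold for zero leakage is $(1+o(1))\sqrt{1-1/m}\,/S_n$ as $n\to\infty$, uniformly in $m\ge3$. Two advisors already move it from order $1/n$ to order $1/\sqrt n$ (Theorem 1).
2. Some finite panel admits zero leakage if and only if $p<1/S_n$. This holds for open ratings when $n\ge2$ (Theorem 2), and for sealed ratings when $n$ exceeds a large absolute constant (Theorem 3).
3. For every $n$ and in both settings, the worst-case leakage is bounded as $m\to\infty$, and it tends to zero exactly when $p\le1/S_n$. An explicit formula gives its value for large panels, up to $o(1)$ as $n\to\infty$. One trust computation attains the formula against all attacks (Theorems 4 and 5).

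For $n=10$, collusion raises the honesty that a large panel needs from 9.1% to 21.5%. For $n=100$, it raises it from 1.0% to 7.6%.

## 2. RELATED WORK

The threshold $1/(n+1)$ of [15] has a counterpart in sensor networks, where Nadendla et al. [12] find the fraction of independent attackers that blinds $M$-ary reports. Wang et al. [16] extend the leakage approach to coalitions, with a measure based on the advisors' observations. We study leakage about the seller, whose integrity makes those observations dependent.

The closest work is by Gradwohl [6], for a binary state. His pooling and full-access procedures are our sealed and open settings. He shows that a second advisor can destroy the value of the first. He also shows that large panels become worthless in the limit exactly when $p\le1/(1+\tau)$, where $\tau$ is the total variation distance between the two signal distributions. This recovers the threshold of Marano et al. [10] for attackers who know the state. Above it, a binary state is learned completely. Two devices in [6] also appear here: an entirely dishonest panel cancels the remaining evidence, and a large coalition estimates the state and steers the rating frequencies. Our problem differs in that a finite panel must hide a continuum of states exactly, and learning remains partial above the threshold.

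Attackers who know the integrity and rate independently form Huber's contamination model [7]. There it is elementary that all states can be made to look alike exactly when $pS_n\le1$. The sum $S_n$ is due to Shtarkov [14], and its logarithm is a maximal leakage [8]. Our attackers must reach this limit from finite data. Work on untrusted batches [13], list decoding [1] and robust binomial intervals [2] concerns error rates rather than exact leakage.

Simulating a function of an unknown coin is the Bernoulli factory problem [9, 11], where nonnegative Bernstein coefficients are the usual certificate. We prove nonnegativity by a saddle-point argument, a method used for powers of polynomials in [5]. Section 5 adapts the duality behind graph entropy [4].

## 3. PRELIMINARIES

Logarithms are natural, and $x^+=\max(x,0)$.

**Definition 1.** (Leakage and score) Let $T$ be uniform on $[0,1]$. The *leakage* of $T$ under $R$ is the mutual information $I(T;R)$. A *trust opinion* is a density $f(\cdot|R)$ on $[0,1]$, and its *score* is $\mathbf E\log f(T|R)$.

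The score is the negative cross entropy. By Gibbs' inequality it is at most the leakage.

Write $b_{N,s}(t)=\binom Ns t^s(1-t)^{N-s}$. For fixed $N$ these polynomials are linearly independent. Stirling's formula gives absolute constants $c,C>0$ such that, with $v=Nt(1-t)$,

$$\frac c{\sqrt{1+v}}\le\max_s b_{N,s}(t)\le\frac C{\sqrt{1+v}},\qquad \max_s b_{N,s}(t)\sim\frac1{\sqrt{2\pi v}}\quad(v\to\infty).\tag{1}$$

If $Nt$ is an integer, the maximum is at $s=Nt$.

We abbreviate $b_j=b_{n,j}$ and $M_j=\max_t b_j(t)=b_j(j/n)$. By (1), any $w$ consecutive values of $M_j$ sum to $O(\sqrt w)$. With the binary Kullback–Leibler divergence, Pinsker's inequality gives

$$b_j(t)=M_je^{-\Delta_j},\qquad \Delta_j=n\,\mathrm{KL}(j/n\,\|\,t)\ge 2(j-nt)^2/n.\tag{2}$$

**Definition 2.** (Shtarkov sum) For a nonempty closed set $J\subseteq[0,1]$, let $S(J)=\sum_j\max_{t\in J}b_j(t)$. Thus $S_n=S([0,1])$.

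Let $\ell(t)=\sum_j b_j'(t)^+$, the speed at which the binomial distribution moves in total variation. Since $b_j'=n(b_{n-1,j-1}-b_{n-1,j})$, unimodality gives $\ell(t)=n\max_j b_{n-1,j}(t)$. By (1) and dominated convergence,

$$\ell\ge c\sqrt n,\qquad \frac{\ell(t)}{\sqrt n}\to\psi(t)=\frac1{\sqrt{2\pi t(1-t)}}\quad\text{on }(0,1)\text{ and in }L^1.\tag{3}$$

**Proposition 1.** $S(J)\ge1+\int_J\ell$, with equality for intervals. In particular, $S_n=1+\int_0^1\ell\sim\sqrt{\pi n/2}$.

**Proof** Let $t_0=\min J$. The function $b_j$ increases up to $j/n$ and then decreases. Hence $\int_J(b_j')^+\le\max_Jb_j-b_j(t_0)$, with equality for intervals. Sum over $j$. □

## 4. THE WORST CASE UNDER COLLUSION: ZERO LEAKAGE

### 4.1 Recommendation Model

The seller's integrity $T$ is uniform on $[0,1]$. Given $T=t$, the observations $O_1,\dots,O_m$ are independent with distribution $(b_j(t))_j$. Each advisor is honest with probability $p\in(0,1)$, independently of everything else. We write $D$ for the set of dishonest advisors and

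$$\beta=(1-p)/p.$$

The buyer sees ratings $R\in\{0,\dots,n\}^m$, where $R_i=O_i$ for $i\notin D$.

**Definition 3.** (Attacks) A *sealed attack* chooses $R_D$ as a randomised function of $(D,O_D)$. An *open attack* chooses it as a randomised function of $(D,O)$. An attack is *perfect* if $I(T;R)=0$. The thresholds $p^{\rm s}(m,n)\le p^{\rm o}(m,n)$ are the suprema of the $p$ that admit a perfect attack of each kind.

Attackers can imitate honest advisors, so a perfect attack at $p$ yields one at every smaller value.

Let $N=mn$ and $\Sigma=\sum_iO_i$, and write $P(r|s)=P(R=r\mid\Sigma=s)$. Since $\Sigma$ is sufficient for $T$,

$$P(R=r\mid T=t)=\sum\nolimits_sP(r|s)\,b_{N,s}(t).$$

By linear independence, *an attack is perfect if and only if $P(r|s)$ does not depend on $s$.*

Define
$$h^m_j(s)=P(O_1=j\mid\Sigma=s),\qquad H^m_j=\max_sh_j^m(s),\qquad S_{m,n}=\sum\nolimits_jH_j^m.$$

**Lemma 1.** We have $p^{\rm o}(m,n)\le1/S_{m,n}$. As $m$ grows, $H^m_j$ is nonincreasing and tends to $M_j$. For each $n\ge2$ there is $c_n>0$ with $S_{m,n}\ge S_n+c_n/m$ for all $m$.

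**Proof** Under a perfect attack, $P(R_1=j)=P(R_1=j\mid\Sigma=s)\ge p\,h_j^m(s)$. Maximise over $s$ and sum over $j$.

Both $h_j^{m+1}(s)$ and $b_j(t)$ are averages of values of $h_j^m$. Hence $H_j^m\ge H_j^{m+1}\ge M_j$. Comparing sampling with and without replacement shows that $h_j^m(s)-b_j(s/N)\to0$ uniformly in $s$, which gives the limit.

For $n\ge2$, the average representing $M_1=b_1(1/n)$ gives positive weight to $h_1^m(0)=0$. So $H_1^m>M_1$ for every $m$. For large $m$, Stirling's formula gives
$$h_1^m(m)=M_1\frac{b_{N-n,m-1}(1/n)}{b_{N,m}(1/n)}=M_1\Big(1+\frac1{2m}+O(m^{-2})\Big).\qquad\square$$

Since $S_{1,n}=n+1$, the case $m=1$ is the bound of [15].

When all advisors are dishonest they know $\Sigma$. This rare event can cancel what all the other events reveal.

**Lemma 2.** Let $\mathcal F$ be an event of positive probability, independent of $(T,O)$ and known to the attackers, on which all advisors are dishonest. Fix their behaviour off $\mathcal F$, and let $\tilde P(r|s)=P(R=r,\text{ not }\mathcal F\mid\Sigma=s)$. If $\sum_r\max_s\tilde P(r|s)\le1$, the behaviour extends to a perfect attack.

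**Proof** Choose a probability distribution $G$ with $G(r)\ge\max_s\tilde P(r|s)$. On $\mathcal F$, draw $R$ from $(G-\tilde P(\cdot|\Sigma))/P(\mathcal F)$. Then $P(r|s)=G(r)$. □

### 4.2 The Threshold for Each Panel Size

**Theorem 1.** As $n\to\infty$, uniformly in $m\ge3$, both $p^{\rm s}(m,n)$ and $p^{\rm o}(m,n)$ equal
$$(1+o(1))\sqrt{\frac{2(m-1)}{\pi mn}}.$$
For $m=2$ and large $n$, both lie between $0.24/\sqrt n$ and $0.57/\sqrt n$.

**Proof** First fix $m\ge2$. For a proper subset $A$ of the advisors and $t=s/N$, (1) gives

$$P(O_A=r_A\mid\Sigma=s)=\frac{b_{N-|A|n,\;s-\sum_Ar_i}(t)}{b_{N,s}(t)}\prod_{i\in A}b_{r_i}(t)\le C_m\prod_{i\in A}b_{r_i}(t).\tag{4}$$

In particular, $H_j^m\le C_mM_j$.

*Upper bound.* Take $A=\{1\}$ and $r_1=j$, with $j/n\in[2\varepsilon,1-2\varepsilon]$. For $t\in[\varepsilon,1-\varepsilon]$, the fraction in (4) is at most $(1+o(1))\sqrt{m/(m-1)}$, with asymptotic equality at $s=mj$. For other $t$, (2) gives $h_j^m(s)=o(M_j)$. The remaining indices $j$ contribute $O(\sqrt{\varepsilon n})$ to both $S_{m,n}$ and $S_n$. Hence $S_{m,n}\sim S_n\sqrt{m/(m-1)}$, and Lemma 1 applies.

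*Lower bound.* Suppose $pS_{m,n}\le1-\varepsilon$, and let $q_j=H_j^m/S_{m,n}$. Unless all advisors are dishonest, let the attackers rate independently according to $q$. Summing over the honest set $A$,

$$\tilde P(r|s)\le\sum_{A\ne\emptyset}p^{|A|}P(O_A=r_A\mid\Sigma=s)\prod_{i\notin A}q_{r_i}.\tag{5}$$

The term with $|A|=m$ contributes at most $p^m(N+1)$ to $\sum_r\max_s\tilde P(r|s)$. This is $o(1)$ for $m\ge3$.

Write $q(r)=\prod_iq_{r_i}$. Each term with $|A|=1$ is at most $(1-\varepsilon)q(r)$. Since $pM_j\le q_j$, (2) and (4) bound each term with $|A|<m$ by
$$C_m\,q(r)\prod_{i\in A}e^{-2(r_i-nt)^2/n}.$$

Call $r$ *spread* if its coordinates are pairwise at least $2n^{2/3}$ apart. For spread $r$ and any $s$, at most one coordinate is at distance less than $n^{2/3}$ from $nt$. The terms with $|A|<m$ then total at most $(1-\varepsilon+o(1))q(r)$.

For other $r$, these terms total at most $2^mC_mq(r)$. Such $r$ have total $q$-probability $O(n^{-1/6})$, because this bounds the $q$-mass of any window of length $4n^{2/3}$. Therefore $\sum_r\max_s\tilde P(r|s)\le1-\varepsilon+o(1)$, and Lemma 2 gives a perfect sealed attack.

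For $m=2$, (5) directly bounds the sum by $2pS_{2,n}+p^2(2n+1)$. At $p=0.24/\sqrt n$ this tends to $0.48\sqrt\pi+0.1152<1$.

*Uniformity.* Fix $k\ge3$. Every panel with $m\ge k$ splits into blocks with sizes in $[k,2k)$. Separate perfect attacks on the blocks form a perfect attack, because the blocks are independent given $T$. So, uniformly in $m\ge k$, both thresholds lie between $(1-o(1))\sqrt{1-1/k}/S_n$ and $1/S_n$. Only finitely many $m$ remain, and $k$ is arbitrary. □

### 4.3 Large Panels with Open Ratings

We now fix $n$ and seek the exact limit as $m\to\infty$. It helps to change the distribution of $D$. For positive weights $w_0,\dots,w_m$, a *$w$-panel* is one in which the probability of $D$ is proportional to $w_{|D|}$, still independently of $(T,O)$. The actual panel has weights $\beta^d$.

**Lemma 3.** Suppose $w_{d+1}\le\beta'w_d$ for all $d$, where $\beta'<\beta$. Put $\eta=(1-\beta'/\beta)(1-p)^m$. Suppose an attack on the $w$-panel and a probability distribution $G$ satisfy
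$$\sum\nolimits_r|P(r|s)-G(r)|\le\frac\eta{N+1}\quad\text{for all }s.$$
Then the actual panel admits a perfect attack of the same kind, sealed or open.

**Proof** When all advisors are dishonest, they declare $\mathcal F$ with probability $1-\beta'/\beta$. Thus $P(\mathcal F)=\eta$. Off $\mathcal F$, the ratios of consecutive weights are all at least $\beta'$. So $|D|$ dominates the number of attackers in the $w$-panel in likelihood ratio, and hence stochastically.

The attackers can therefore select a random subset of themselves that is distributed as in the $w$-panel. This subset runs the given attack, and the rest report truthfully. Then $\sum_r\max_s\tilde P(r|s)\le(1-\eta)(1+\eta)\le1$, and Lemma 2 applies. □

**Theorem 2.** Let $n\ge2$. If $p<1/S_n$, every sufficiently large panel admits a perfect open attack. If $p\ge1/S_n$, no panel does.

**Proof** The second claim follows from Lemma 1. For the first, choose $p<p'<1/S_n$ and $k$ with $p'S_{k,n}\le1$. Put $q_j=H_j^k/S_{k,n}$.

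Consider an auxiliary panel in which a uniformly random set $B$ of $k$ advisors is dishonest, and every other advisor is independently honest with probability $p'$. Given $D$, the set $B$ is uniform among its $k$-subsets, so the attackers can generate it.

Number the members of $B$ first and the others in their original order, and let $\Sigma_i=O_1+\dots+O_i$. Members of $B$ rate independently according to $q$. An attacker $i>k$ rates $j$ with probability
$$\frac{q_j-p'h_j^i(\Sigma_i)}{1-p'},$$
which is nonnegative by Lemma 1.

Fix $i>k$, and condition on $T$, $B$, $\Sigma_i$ and all later observations and ratings. Those ratings depend on advisors $1,\dots,i$ only through $\Sigma_i$. So advisor $i$ is still honest with probability $p'$, and independently $O_i$ has distribution $h^i(\Sigma_i)$. Hence $R_i$ has distribution $q$. It follows that the ratings are independent draws from $q$, whatever the value of $T$.

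In this panel, a given dishonest set of size $d\ge k$ has probability
$$v_d=\binom dk\binom mk^{-1}(p')^{m-d}(1-p')^{d-k}.$$
Since $S_n\ge2$, we can choose $1<(1-p')/p'<\beta'<\beta$. There is $d_0\ge k$, independent of $m$, such that $v_{d+1}\le\beta'v_d$ for $d\ge d_0$.

The weights $w_d=v_{\max(d,d_0)}$ satisfy the ratio condition of Lemma 3. They change the distribution of $D$ by $O(m^{d_0}(p')^m)$ in total variation. Let attackers report truthfully when $|D|<k$. As $p'<1-p$, Lemma 3 applies for large $m$. □

### 4.4 Large Panels with Sealed Ratings

The last attack relies on reading honest ratings. To avoid this, consider attackers who know $t$. At $p=1/S_n$ they would rate $j$ with probability proportional to $M_j-b_j(t)$. A coalition of size $d$ that does not know $t$ can imitate them only if each product $\prod_i(M_{r_i}-b_{r_i}(t))$ has nonnegative coefficients in the basis $b_{nd,s}$. This fails, because some of these products vanish inside $(0,1)$.

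Our main technical result is that small, shared exponential perturbations of the $M_j$ repair every coefficient.

**Lemma 4.** Let $d\ge\max(n/2,50)$, and let $U_0,\dots,U_n$ be independent exponential variables with rate $\lambda\le d/500$. For every $r\in\{0,\dots,n\}^d$, the coefficients $c_s$ in
$$F_r(t)=\mathbf E\prod_{i=1}^d\big(M_{r_i}+U_{r_i}-b_{r_i}(t)\big)=\sum_{s=0}^{nd}c_s\,b_{nd,s}(t)$$
are nonnegative.

**Proof** By continuity, it suffices to prove this with every $M_j$ increased by $\delta>0$. Call the resulting polynomial $F$. Clearly $c_0=F(0)>0$ and $c_{nd}=F(1)>0$. For $t\in(0,1)$, write $b_j=b_j(t)$ and
$$a_j=M_j+\delta-b_j>0,\qquad x_j=j-nt,\qquad\gamma_j=-b_jx_j/a_j,\qquad\sigma^2=nt(1-t).$$

*Step 1: a second-moment bound.* We claim that

$$\sum\nolimits_ja_j\gamma_j^2\le2\sigma^2.\tag{6}$$

Let $V(u)=u(1-u)$. Taylor's formula, followed by Jensen's inequality for the convex function $1/V$, gives
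$$\Delta_j=\frac{x_j^2}n\int_0^1\frac{(1-u)\,du}{V(t+ux_j/n)}\ge\frac{x_j^2}{2nV(t+x_j/(3n))}.$$
By (2), $a_j\ge b_j\Delta_j$. Hence $a_j\gamma_j^2\le2n\,b_jV(t+x_j/(3n))$. Since $V$ is concave and $\sum b_jx_j=0$, summing gives (6).

*Step 2: a Fourier representation.* Let $k_j$ count the occurrences of $j$ in $r$. We have
$$\mathbf E(a+U_j)^k=k!\,\lambda^{-k}\sum_{l\le k}\frac{(\lambda a)^l}{l!}.\tag{7}$$
Let $\xi_0,\dots,\xi_n$ be independent, where $\xi_j$ is Poisson with parameter $\mu=\lambda a_j$, conditioned to be at most $k_j$. It is stochastically smaller than the unconditioned variable. Its mean is $\mu(1-P(\xi_j=k_j))$, and $P(\xi_j=k_j)$ is nondecreasing in $\mu$. So its variance, which equals $\mu\,\partial_\mu\mathbf E\xi_j$, is at most $\lambda a_j$.

Consider the signed measure $\nu(s)=c_sb_{nd,s}(t)/F(t)$ and its transform $\Phi(\theta)=\sum_s\nu(s)e^{\mathrm is\theta}$, for $|\theta|\le\pi$. Put $\omega=1-t+te^{\mathrm i\theta}$ and $\phi=\omega^n$. Then $\Phi=\phi^dF(te^{\mathrm i\theta}/\omega)/F(t)$, extended by continuity where $\omega=0$. Expanding by (7),
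$$\Phi(\theta)=\mathbf E\Big[\phi^{\,d-\sum\xi_j}\prod_jf_j^{\xi_j}\Big],\qquad f_j=\frac{(a_j+b_j)\phi-b_je^{\mathrm ij\theta}}{a_j}.$$

*Step 3: comparison with a probability distribution.* Let
$$y=\sigma^2\theta^2,\qquad\bar y=\min(y,1),\qquad\rho=e^{-\bar y/5}.$$
From $|\omega|^2=1-2t(1-t)(1-\cos\theta)$ and $1-\cos\theta\ge\theta^2/5$, we get $|\phi|\le e^{-y/5}\le\rho$. Since $\phi$ is the characteristic function of $O_1$ given $t$, also $|\phi-e^{\mathrm int\theta}|\le\min(y/2,2)$.

Put $\varepsilon_j=|f_j-\phi e^{\mathrm i\gamma_j\theta}|$. We have the identity
$$a_j(f_j-\phi e^{\mathrm i\gamma_j\theta})=\phi\big[a_j(1-e^{\mathrm i\gamma_j\theta})+b_j(1-e^{\mathrm ix_j\theta})\big]+b_je^{\mathrm ix_j\theta}(\phi-e^{\mathrm int\theta}).$$
The linear terms in the bracket cancel, so its modulus is at most $(a_j\gamma_j^2+b_jx_j^2)\theta^2/2$. By (6),
$$\sum\nolimits_ja_j\varepsilon_j\le\tfrac32ye^{-y/5}+\min(y/2,2)\le6\bar y\rho.$$
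For $y>1$, the last inequality follows from $7.5/e+2<6e^{-1/5}$.

Let $\Gamma=\sum_j\gamma_j\xi_j$. Expand the product in $\Phi$, and use $\mathbf E(1+u)^{\xi_j}\le e^{\lambda a_ju}$ for $u\ge0$. This gives

$$\big|\Phi(\theta)-\phi^d\,\mathbf Ee^{\mathrm i\theta\Gamma}\big|\le\rho^d\Big(\mathbf E\prod_j(1+\varepsilon_j/\rho)^{\xi_j}-1\Big)\le e^{-d\bar y/5}\big(e^{6\lambda\bar y}-1\big).\tag{8}$$

*Step 4: inversion.* Fix $0<s<nd$. The mean $\mathbf E\Gamma$ is continuous in $t$, and $|\mathbf E\Gamma|\le\lambda\sum b_j|x_j|\le\lambda\sigma$. It therefore tends to zero at both ends of $(0,1)$, and we can choose $t$ with $ndt+\mathbf E\Gamma=s$.

Then $\chi(\theta)=e^{-\mathrm is\theta}\phi^d\,\mathbf Ee^{\mathrm i\theta\Gamma}$ is the characteristic function of a centred random variable. By (6), its variance is at most $(d+2\lambda)\sigma^2$. With $z=\sigma\sqrt d\,\theta$,
$$\operatorname{Re}\chi\ge1-0.502z^2,\qquad\operatorname{Re}\chi\ge-e^{-z^2/5}.$$
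The error (8) is at most $e^{-0.188z^2}-e^{-0.2z^2}$ for $y\le1$, and at most $e^{-0.188d}$ otherwise. Fourier inversion gives
$$z_*\,\nu(s)=\int_0^{z_*}\operatorname{Re}\big(e^{-\mathrm is\theta}\Phi(\theta)\big)\,dz,\qquad z_*=\pi\sigma\sqrt d\le3d.$$

If $z_*\le1$, the integrand is at least $1-0.502-0.012>0$. If $z_*>1$, we use
$$\int_0^{\min(z_*,2)}(1-0.502z^2)\,dz>0.66,\qquad\int_2^\infty e^{-z^2/5}dz\le\tfrac54e^{-4/5}<0.57,$$
$$\int_0^\infty\big(e^{-0.188z^2}-e^{-0.2z^2}\big)dz<0.07,\qquad3d\,e^{-0.188d}<0.02.$$
The first quantity exceeds the sum of the other three. In both cases $\nu(s)>0$, so $c_s>0$. □

**Theorem 3.** There is an absolute constant $n_0$ such that, for $m\ge n\ge n_0$, a perfect sealed attack exists whenever
$$\frac{1-p}p\ge(S_n-1)\Big(1+\frac{n+2}m\Big).$$
Hence, for each $n\ge n_0$, some panel admits a perfect sealed attack if and only if $p<1/S_n$. Moreover, $1/p^{\rm s}(m,n)=S_n+\Theta(1/m)$ as $m\to\infty$.

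**Proof** Choose $n_0$ so that $S=S_n\ge2001$ for $n\ge n_0$. Since $S\le n+1$, we have $n\ge2000$. Take the $U_j$ with rate $\lambda=2m/(S-1)$, and put
$$U=\sum\nolimits_jU_j,\qquad w_d=\mathbf E(S-1+U)^d,\qquad Z=\sum\nolimits_d\binom mdw_d=\mathbf E(S+U)^m.$$

*The weights.* The ratio $w_{d+1}/w_d$ equals $S-1$ plus the mean of the density proportional to
$$u^ne^{-\lambda u/2}\cdot\big[(S-1+u)^de^{-\lambda u/2}\big],\qquad u>0.$$
The bracket is nonincreasing for $d\le m$, so this mean is at most $2(n+1)/\lambda$. Thus
$$w_{d+1}/w_d\le\beta':=(S-1)\Big(1+\frac{n+1}m\Big).$$
The hypothesis gives $1-\beta'/\beta\ge1/(m+n+2)$ and $p<1/2$.

*A signed attack.* For $|D|=d$, the coefficients of $F_{r_D}$ are
$$c_s(r_D)=\mathbf E\Big[\prod_{i\in D}\big(M_{r_i}+U_{r_i}-\mathbf 1[O_i=r_i]\big)\;\Big|\;\sum_{i\in D}O_i=s\Big].$$
Hence $\sum_{r_D}c_s(r_D)=w_d$ and $\sum_{r_D}|c_s(r_D)|\le\mathbf E(S+1+U)^d$.

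In the $w$-panel, let attackers whose own observations total $s$ submit $r_D$ with the possibly negative weight $c_s(r_D)/w_d$. Given $T=t$, the total weight of $r$ is
$$\frac1Z\sum_DF_{r_D}(t)\prod_{i\notin D}b_{r_i}(t)=\frac1Z\,\mathbf E\prod_{i=1}^m(M_{r_i}+U_{r_i})=:G(r).$$
This is a probability distribution that does not depend on $t$. By linear independence, the weight of $r$ given any value of $\Sigma$ is also $G(r)$.

*Removing the signs.* For $d\ge m/2$ we have $\lambda\le d/500$, so the weights are probabilities by Lemma 4. For $d<m/2$, let the attackers report truthfully instead. The result is a sealed attack with
$$\sum\nolimits_r|P(r|s)-G(r)|\le\frac{2^{m+1}\,\mathbf E(S+1+U)^{m/2}}Z\le2\Big(\frac8S\Big)^{m/2}\le2\cdot15^{-m}.$$
Here we used $x+1\le2x^2/S$ for $x\ge S$. The bound is less than $2^{-m}/((m+n+2)(mn+1))$, so Lemma 3 applies. The remaining claims follow with Lemma 1. □

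Thus, for large $n$, enough attackers with only their own observations can achieve zero leakage at every $p$ below the limit for attackers who know the integrity.

## 5. ROBUSTNESS ANALYSIS

We now determine what the buyer can learn. If $p>1/S_n$, then $\beta<\int_0^1\ell$, so there is a unique $\kappa\in(0,\max\ell)$ with $\int_0^1\min(\ell,\kappa)=\beta$. Define

$$g(t)=\max\big(1,\ell(t)/\kappa\big),\qquad W(n,p)=\int_0^1\log g(t)\,dt>0.$$

For $p\le1/S_n$, put $W(n,p)=0$.

### 5.1 A Trust Computation for All Attacks

Let $C_j$ count the ratings equal to $j$. The buyer keeps the integrity values whose honest ratings would fit inside the observed counts,
$$J(R)=\{t:\ p\,b_j(t)\le C_j/m+m^{-1/3}\text{ for all }j\},$$
and forms the opinion

$$f(t|R)\ \propto\ g(t)\,\mathbf 1[t\in J(R)]+1/m.\tag{9}$$

**Theorem 4.** Fix $n$ and $p>1/S_n$. Uniformly over all attacks, even those that know $T$, the opinion (9) has score at least $W(n,p)-O(m^{-1/3})$.

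**Proof** Attackers cannot remove honest ratings. So Hoeffding's inequality gives $P(T\notin J(R))\le(n+1)e^{-2m^{1/3}}$.

If $J=J(R)$ is nonempty, then $pS(J)\le1+(n+1)m^{-1/3}$. By Proposition 1, $\int_J\ell\le\beta+O(m^{-1/3})$. Therefore
$$\int_Jg\le\frac1\kappa\int_J\ell+\int_0^1\Big(1-\frac\ell\kappa\Big)^+=\frac1\kappa\int_J\ell+1-\frac\beta\kappa\le1+O(m^{-1/3}).$$
So $\log f(T|R)\ge\log g(T)-O(m^{-1/3})$ when $T\in J(R)$, and $\log f(T|R)\ge-\log m-O(1)$ otherwise. Take expectations. □

The guarantee also holds if $p$ is only a lower bound on the probability of honesty.

### 5.2 Under the Worst Case

To match Theorem 4, the attackers reveal only a random set that contains $T$.

**Lemma 5.** Fix $n$ and $p$, and divide $[0,1]$ into closed cells $I_1,\dots,I_K$ with disjoint interiors. Let $\mathcal J$ be a random nonempty union of cells that always satisfies $S(\mathcal J)<1/p$, and suppose $\pi_i=P(I_i\subseteq\mathcal J)>0$ for all $i$. Then, as $m\to\infty$, sealed attacks achieve
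$$I(T;R)\le\sum\nolimits_i|I_i|\log(1/\pi_i)+o(1).$$

**Proof** The attackers compute their success frequency $\hat T$. They draw $J$ from the distribution of $\mathcal J$, conditioned on containing the cell of $\hat T$. For $j=1,\dots,n$ they submit
$$\big\lfloor mp\,(\max\nolimits_Jb_j-b_j(\hat T))\big\rfloor+Y_j$$
ratings equal to $j$, where the $Y_j$ are independent and uniform on $\{1,\dots,\lceil m^{3/4}\rceil\}$. Their remaining ratings are $0$, and the ratings are assigned to them in random order.

This needs at most $m(pS(J)-p)+O(m^{3/4})$ attackers. Since $\mathcal J$ has finitely many values, all with $pS(\mathcal J)<1$, there are enough except with exponentially small probability. When there are too few, they report truthfully.

Given $T$, the ratings are exchangeable, so $I(T;R)=I(T;C)$ for $C=(C_1,\dots,C_n)$. Let $J^*$ be drawn like $J$, but using the cell of $T$. Put $C_j^*=\lfloor mp\max_{J^*}b_j\rfloor+Y_j$.

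We have $\mathbf E|\hat T-T|=O(m^{-1/2})$, so the two cells differ with probability $O(m^{-1/4})$. The number of honest ratings equal to $j$ differs from $mp\,b_j(\hat T)$ by $O(\sqrt m)$ in expectation, and this difference is independent of $Y$. Shifting $Y_j$ by an integer $x$ changes its distribution by at most $|x|m^{-3/4}$ in total variation.

Hence $C$ and $C^*$ can be coupled, with the same $T$, so that they differ with probability $O(m^{-1/4})$. As $C$ takes at most $(m+1)^n$ values, Fano's inequality gives
$$I(T;C)\le I(T;C^*)+H(C|C^*)\le I(T;J^*)+o(1).$$
Finally, $I(T;J^*)$ is at most the mean divergence of the conditional distribution of $J^*$ from the distribution of $\mathcal J$. On $I_i$ that divergence is $\log(1/\pi_i)$. □

**Theorem 5.** Let $L_m(n,p)$ be the infimum of $I(T;R)$ over sealed attacks, or over open attacks.

(a) For all $n$ and $p$,
$$W(n,p)\le\liminf_{m\to\infty}L_m\le\limsup_{m\to\infty}L_m\le\log\Big(1+\frac{S_n-1}\beta\Big).$$

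(b) For all $n$, $L_m\to0$ if and only if $p\le1/S_n$.

(c) As $n\to\infty$, $\limsup_mL_m\le W(n,p)+o(1)$, uniformly in $p\in(0,1)$.

**Proof** (a) The lower bound follows from Theorem 4. For the upper bound, take $K=\lfloor(S_n-1)/\beta\rfloor+1$ cells on which $\ell$ has equal integrals. Each has $S(I_i)<1+\beta=1/p$. Apply Lemma 5 to a uniformly random cell.

(b) If $p>1/S_n$, then $W>0$. Otherwise the cells $[0,\varepsilon]$ and $[\varepsilon,1]$ both have Shtarkov sum below $1/p$. Choose one with probability equal to its length, apply Lemma 5, and let $\varepsilon\to0$.

(c) By (b), we may assume $\beta<S_n-1$. Take $K$ cells with $\int_{I_i}\ell=\alpha:=(S_n-1)/K$, and choose $K$ and an integer $k$ as follows.

- If $\beta\le n^{1/4}$, take $K$ as in (a), and $k=1$.
- If $\beta>n^{1/4}$, take $K=\lceil n^{3/8}\rceil$, so that $\alpha=\Theta(n^{1/8})$. Let $k$ be the largest integer with $k(1+\alpha)<1+\beta$.

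For large $n$, both choices give $k\ge1$ and $k(1+\alpha)<1/p$. Since $S$ is subadditive, every union of $k$ cells has Shtarkov sum below $1/p$. Also $\tau:=k\alpha/\beta\le1$. Uniformly in $p$, we have $\tau\to1$ and $K\to\infty$.

Set
$$\pi_i=\frac\tau\alpha\int_{I_i}\min(\ell,\kappa).$$
These numbers lie in $(0,1]$ and sum to $k$. The polytope $\{\pi\in[0,1]^K:\sum\pi_i=k\}$ has integer vertices, so some random union of $k$ cells has these marginals.

Let a bar denote averaging over each cell. Lemma 5 and Jensen's inequality give
$$\limsup_mL_m\le-\log\tau+\int\log\bar\ell-\int\log\overline{\min(\ell,\kappa)}\le W-\log\tau+\int\log(\bar\ell/\ell).$$
By (3), the cells have length $O(1/K)$. Since averaging is a contraction in $L^1$,
$$\int\log(\bar\ell/\ell)\le\frac{\|\bar\ell-\ell\|_1}{c\sqrt n}\le\frac{2\|\ell/\sqrt n-\psi\|_1+\|\bar\psi-\psi\|_1}c\to0.\qquad\square$$

No score exceeds the leakage. So for large panels, no trust computation has a better guarantee than (9), apart from the $o(1)$ in part (c).

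For fixed $p$ and large $n$ we have $\kappa=\beta$. Then (1), (3) and dominated convergence give
$$W(n,p)=\log\Big(\frac p{1-p}\cdot e\sqrt{\frac n{2\pi}}\Big)+o(1).$$
For comparison, $n'$ first-hand interactions yield information $\frac12\log(en'/2\pi)+o(1)$, the usual asymptotic of [3]. In this sense, an unlimited crowd under collusive attack is worth about $e\,n\,p^2/(1-p)^2$ interactions of the buyer's own.

## 6. CONCLUSION AND FUTURE WORK

Collusion moves the honesty that a large panel needs from $1/(n+1)$ to $1/S_n$. For long histories, a panel of three already reaches a fraction $\sqrt{2/3}$ of that threshold. Above it, the information in the ratings stays bounded however many advisors are consulted, and the opinion (9) recovers asymptotically all of it. The limit is raised by longer histories or greater honesty.

One case remains open. Our proof of Theorem 3 needs $S_n\ge2001$, which puts $n_0$ in the millions; we have not optimised this constant. For smaller $n$ and sealed ratings, we have proved that the leakage tends to zero for every $p\le1/S_n$. We do not know whether a finite panel can make it exactly zero for every $p<1/S_n$. The sharp constant for $m=2$ is also unknown.

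## 7. REFERENCES

[1] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *STOC*, 2017.

[2] M. Cho, Y. Luo, and C. Gao. Robust confidence intervals for a binomial proportion: Local optimality and adaptivity. arXiv:2509.05568, 2025.

[3] B. S. Clarke and A. R. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *Journal of Statistical Planning and Inference*, 41, 1994.

[4] I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 10, 1990.

[5] V. De Angelis. Asymptotic expansions and positivity of coefficients for large powers of analytic functions. *International Journal of Mathematics and Mathematical Sciences*, 2003.

[6] R. Gradwohl. When more advice is worse. arXiv:2612.34306, 2026.

[7] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.

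[8] I. Issa, A. B. Wagner, and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66, 2020.

[9] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.

[10] S. Marano, V. Matta, and L. Tong. Distributed detection in the presence of Byzantine attacks. *IEEE Transactions on Signal Processing*, 57, 2009.

[11] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

[12] V. S. S. Nadendla, Y. S. Han, and P. K. Varshney. Distributed inference with M-ary quantized data in the presence of Byzantine attacks. arXiv:1306.4036, 2013.

[13] M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. In *ITCS*, 2018.

[14] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

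[15] D. Wang, T. Muller, A. A. Irissappane, J. Zhang, and Y. Liu. Using information theory to improve the robustness of trust systems. In *AAMAS*, 2015.

[16] D. Wang, T. Muller, J. Zhang, and Y. Liu. Quantifying robustness of trust systems against collusive unfair rating attacks using information theory. In *IJCAI*, 2015.
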